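# Resonances as Charges in Dyson's Coulomb Gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resonance coupled to a large random matrix adds a Lorentzian to the mean level density. So does an attracting charge placed next to Dyson's Coulomb gas. We ask whether the two also produce the same fluctuations. We use the single-slice model of Elattari, Kagalovsky and Weidenmüller, with finitely many resonances at the band centre and with widths on the scale of the level spacing. For orthogonal and unitary symmetry, we find a distribution of the resonance parameters for which the entire spectrum becomes the Coulomb gas with prescribed charges. For unitary symmetry we invert this relation. This gives the limiting level correlation functions of all orders, and the gap probabilities, for arbitrary fixed resonances. They are averages of explicit determinants over the positions of the charges. The average is a complex Gaussian integral with a negative variance.

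## I. Introduction and Motivation

Many systems contain a few simple states embedded in a dense spectrum of complicated ones. Doorway states in nuclei are one example, and Mie resonances in a disordered optical medium are another. Each simple state spreads over its neighbours and adds a Lorentzian to the mean level density. Much less is known about its effect on the fluctuations of the levels.

Our starting point is the model of Elattari, Kagalovsky and Weidenmüller [1], in which $m$ resonances are coupled to a large Gaussian random matrix and to each other. These authors found that, at energy differences well below the resonance width, the two-level function is the usual one with a rescaled level spacing. For unitary symmetry and degenerate resonances without mutual coupling, they had calculated that function exactly [2].

Later exact work treats eigenvector properties of one doorway state [3], parametric correlations under perturbations of finite rank [4], and the complex poles of open systems [5]. Closest to our problem is the work of Bassler, Forrester and Frankel [6]. They showed that a GUE matrix with a Gaussian border has determinantal correlations if all elements of the border have the same variance, and they found the kernel for a border of one row. In the model of Ref. [1], this corresponds to one special value of the mutual coupling. For general resonance parameters, we know of no formula for correlations beyond second order.

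The Lorentzian suggests a question. In Dyson's picture, the levels are unit charges on a line. An opposite unit charge at a complex point $a$ is screened by a cloud of exactly Lorentzian shape. *Is a resonance such a charge, as far as the whole distribution of the levels is concerned?*

Our answer has two parts. Both refer to a single slice, with $m$ and the resonance parameters fixed in units of the level spacing $d$ at the band centre.

First, a suitably *random* resonance is a charge. For both symmetry classes and any $m$ charges, we give an explicit distribution of the resonance parameters that reproduces the Coulomb gas in total variation (Result 1). In the unitary case the limiting process is determinantal. Its kernel projects on the Paley–Wiener space enlarged by $m$ rational functions. Bufetov and Romanov asked for a probabilistic interpretation of such processes, already for one pole [7, Remark 3.4]. Result 1 supplies one for finitely many poles in a half plane.

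Second, in the unitary case a *fixed* resonance is a charge whose position has Gaussian fluctuations of negative variance. This yields all correlation functions and gap probabilities, for arbitrary energies, widths and mutual couplings (Result 2). For the identical scatterers of Ref. [1], the formula simplifies further (Result 3).

A heuristic argument shows where this comes from. The Boltzmann factor $|\det(\mathbf H-a)|^{-\beta}$ of a charge is a Gaussian integral over a vector $W$, with exponent proportional to $\|(\mathbf H-a)W\|^2$. The direction of $W$ singles out one state. The exponent forces this state to have an energy near $\operatorname{Re}a$ and to be weakly coupled to the rest, so it is a resonance. For unitary symmetry and half-width $\Gamma\gg d$, its pole fluctuates about $a$ with mean square $\Gamma d/\pi$. To obtain a fixed resonance these fluctuations must be undone, which calls for the variance $-\Gamma d/\pi$. We shall see that this value is exact for all $\Gamma$.

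The Gaussian representation of inverse determinants is standard; we use it as in Ref. [8]. The normalization (12) below is a form of the known asymptotics of negative moments [9], which we rederive. The idea that a determinant weight can be absorbed into the parameters of a matrix model appears, for circular ensembles, in Ref. [10].

Section II defines the model. Section III treats random resonances and prepares the solution for fixed resonances in Section IV. Section V specializes to identical scatterers, and Section VI concludes.

## II. The model

The Hamiltonian is

$$\mathbf H=\begin{pmatrix}H_N&V\\ V^\dagger&h\end{pmatrix},\qquad \Gamma=\frac{\pi}{N}V^\dagger V>0. \tag{1}$$

All matrices are real for $\beta=1$ and complex for $\beta=2$. The self-adjoint $N\times N$ matrix $H_N$ has density proportional to $\exp(-\beta\pi^2\operatorname{tr}H_N^2/4N)$, so that $d=1$. The self-adjoint $m\times m$ matrix $h$ contains the energies and mutual couplings of the resonances.

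By the invariance of $H_N$, the law of the eigenvalues $y_j$ of $\mathbf H$ depends on $V$ only through $\Gamma$. We let $N\to\infty$ with $m,h,\Gamma$ fixed. In the notation of Ref. [1], $\lambda=N/\pi$, the matrix $\Gamma$ is the multiple $\gamma=v^2/\lambda$ of the identity, and $h=E_1+H_{\rm res}$. The off-diagonal elements of $H_{\rm res}$ have variance $\sigma^2=\lambda_1^2/m$.

For a matrix, Re and Im denote the Hermitian real and imaginary parts. The volume element on self-adjoint matrices is normalized by $\int e^{-\pi\operatorname{tr}h^2}dh=1$. The letters $c,c'$ denote positive constants.

For a compactly supported $C^1$ function $g\ge0$, we put $f=e^{-g}-1$ and define the generating functional

$$F_N(h,\Gamma)=\mathbb E\,e^{-\operatorname{tr}g(\mathbf H)}=\mathbb E\prod_j\bigl(1+f(y_j)\bigr). \tag{2}$$

Two simple facts control the limit $N\to\infty$.

(i) *The functions $F_N$ are locally Lipschitz, uniformly in $N$.* Take $V=V_0\Gamma^{1/2}$ with $V_0$ fixed, and vary $h$ and $\Gamma$. Then $\dot V=V\Lambda$, where the $m\times m$ matrix $\Lambda$ does not depend on $N$. A normalized eigenvector $(\psi_j,\chi_j)$ satisfies $V^\dagger\psi_j=(y_j-h)\chi_j$. Hence

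$$\frac{d}{dt}\operatorname{tr}g(\mathbf H)=\sum_j g'(y_j)\,\chi_j^\dagger\bigl[\dot h+2\operatorname{Re}\bigl((y_j-h)\Lambda\bigr)\bigr]\chi_j .$$

This is bounded because $g'$ has compact support and $\sum_j\|\chi_j\|^2=m$.

(ii) *The level processes are tight.* By interlacing, the numbers of eigenvalues of $\mathbf H$ and of $H_N$ in an interval differ by at most $m$. For $\beta=2$, the number of levels in a bounded interval therefore has all exponential moments bounded uniformly in $N$, as it does for the GUE.

The results involve monic polynomials $p$ and $q$ of degree $m$. The zeros $a_k$ of $p$ lie in the lower half plane, and the zeros $b_k$ of $q$ in the upper one. We define

$$K_{p,q}(x,y)=\frac{1}{2\pi i(x-y)}\left[e^{i\pi(x-y)}\frac{q(x)}{q(y)}-e^{-i\pi(x-y)}\frac{p(x)}{p(y)}\right], \tag{3}$$

$$Z(p,q)=e^{-i\pi\sum_k(a_k-b_k)}\prod_{k,l=1}^m\frac{2i}{b_l-a_k}. \tag{4}$$

For $m=0$, Eq. (3) is the sine kernel $K_0$. In general,

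$$(K_{p,q}-K_0)(x,y)=\frac{e^{i\pi(x-y)}}{2\pi i\,q(y)}\,\frac{q(x)-q(y)}{x-y}-\frac{e^{-i\pi(x-y)}}{2\pi i\,p(y)}\,\frac{p(x)-p(y)}{x-y} \tag{5}$$

has rank at most $2m$. We write $q=\bar p$ when $b_k=\bar a_k$. In that case $K_{p,q}$ has the same determinants as the kernel

$$\frac{\sin\bigl(\pi\int_y^x\rho\bigr)}{\pi(x-y)},\qquad \rho(x)=1+\sum_k\frac{|\operatorname{Im}a_k|}{\pi|x-a_k|^2}. \tag{6}$$

## III. One Slice with Random Resonances

We begin with the simpler direction and construct resonances from charges. Let $B$ and $C$ be self-adjoint $m\times m$ matrices. We call

$$Q(y)=y^2-By+C$$

*admissible* if $Q(y)>0$ for all real $y$. The admissible pairs $(B,C)$ form an open convex set. For such a pair $\det Q=p\bar p$, and every $p$ arises in this way, for instance from diagonal $B$ and $C$. The Coulomb gas of $N+m$ particles with charges at the zeros of $p$ has the weight

$$\prod_{i<j}|y_i-y_j|^\beta\prod_j e^{-\beta\pi^2y_j^2/4N}\,|p(y_j)|^{-\beta}. \tag{7}$$

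Let $\mathbf H$ range over all self-adjoint matrices of dimension $N+m$, and $W$ over all $(N+m)\times m$ matrices. Consider the joint weight

$$\exp\Bigl\{-\frac{\beta\pi}{2}\Bigl[\frac{\pi}{2N}\operatorname{tr}\mathbf H^2+\operatorname{tr}\bigl(W^\dagger\mathbf H^2W-W^\dagger\mathbf HWB+W^\dagger WC\bigr)\Bigr]\Bigr\}. \tag{8}$$

We calculate the law of the eigenvalues in two ways.

In the eigenbasis of $\mathbf H$, the second trace is $\sum_jW_jQ(y_j)W_j^\dagger$, where $W_j$ are the rows of $W$. Integration over $W$ produces $\prod_j\det Q(y_j)^{-\beta/2}$. The eigenvalues thus have the law (7).

Alternatively, we use the invariance under $(\mathbf H,W)\to(U\mathbf HU^\dagger,UW)$ to bring $W$ to the form $\binom0R$. Here $R=M^{1/2}$ and $M=W^\dagger W$, and the radial volume element is $(\det M)^{\beta(N+1)/2-1}dM$. We write $\mathbf H$ in the block form (1) and substitute $V=\pi^{-1/2}GR^{-1}$, with Jacobian proportional to $(\det M)^{-\beta N/2}$. Then

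$$\Gamma=R^{-1}AR^{-1},\qquad A=G^\dagger G/N .$$

The block $H_N$ decouples and has the law required in Section II. The remaining variables have the weight

$$(\det M)^{\beta/2-1}\exp\Bigl\{-\frac{\beta\pi}{2}\Bigl[\operatorname{tr}AM^{-1}+\frac{\pi}{2N}\operatorname{tr}h^2+\mathcal E\Bigr]\Bigr\}\,dM\,dh\,\nu_N(dA), \tag{9}$$

$$\mathcal E=\operatorname{tr}(hMh-RhRB+MC).$$

Here $\nu_N$ is the law of $A$ when $G$ has independent standard Gaussian elements. It concentrates at $A=1$. The constants omitted so far do not depend on $Q$.

Thus the gas (7) is exactly the model (1) with random $(h,\Gamma)$, for every $N\ge m$. We next show that the law of $(h,\Gamma)$ converges in total variation to

$$\mu_Q=\frac{1}{\mathcal N(Q)}(\det M)^{\beta/2-1}e^{-\frac{\beta\pi}{2}[\operatorname{tr}M^{-1}+\mathcal E]}\,dM\,dh,\qquad\Gamma=M^{-1}. \tag{10}$$

Let $h_k$ and $e_k$ be the eigenvalues and eigenvectors of $h$. Since $Q(y)\ge c(1+y^2)$,

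$$\mathcal E=\sum_k(Re_k)^\dagger Q(h_k)(Re_k)\ge c\operatorname{tr}(M+hMh).$$

Integration of (9) over $A$ yields the factor $\det(1+\pi M^{-1}/N)^{-\beta N/2}$, which decreases with $N$ to $\exp(-\frac{\beta\pi}2\operatorname{tr}M^{-1})$. The integral over $h$ and the power of $\det M$ diverge at most as a fixed power of $\|M^{-1}\|$. For large $N$ the factor just found compensates this divergence. By dominated convergence, the total mass of (9) tends to $\mathcal N(Q)<\infty$. The same bound shows that $\mathcal N(Q)$ is continuous in $Q$, and that $\mu_Q$ is continuous in total variation.

For fixed $A>0$, the map $M\mapsto\Gamma$ is a diffeomorphism of the positive cone, with inverse given by

$$R^{-1}=A^{-1/2}(A^{1/2}\Gamma A^{1/2})^{1/2}A^{-1/2}.$$

The density of $(h,\Gamma)$ under (9) therefore has the form $u_N=e^{-\beta\pi^2\operatorname{tr}h^2/4N}\int u(h,\Gamma,A)\,\nu_N(dA)$, with $u\ge0$ continuous. Moreover, $u_\infty=u(h,\Gamma,1)$ is the density of $\mathcal N(Q)\mu_Q$. We have $\liminf u_N\ge u_\infty$ pointwise, so $\int(u_\infty-u_N)_+\to0$. Since the masses converge, $\int|u_N-u_\infty|\to0$. This proves the convergence in total variation, which carries over to the eigenvalues.

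For one charge at $a$, the law (10) is

$$\mu_Q\;\propto\;\Gamma^{-\beta/2-1}\exp\Bigl(-\frac{\beta\pi\,|h-i\Gamma-a|^2}{2\Gamma}\Bigr)\,dh\,d\Gamma. \tag{11}$$

We now take $\beta=2$ and find the limit of the gas. We first assume that the $a_k$ are distinct. Put $w(y)=e^{-\pi^2y^2/4N}$, and let $\mathcal P_n$ be the polynomials of degree less than $n$. The gas is determinantal. Its kernel $K_N$ may be taken to be the orthogonal projection on

$$\frac wp\,\mathcal P_{N+m}=w\mathcal P_N+\operatorname{span}\Bigl\{\frac{w}{y-a_k}\Bigr\}.$$

The projection $K_N^0$ on $w\mathcal P_N$ is the GUE kernel. We use the following classical facts about Hermite functions [11]:

- The kernel $K_N^0$ tends locally uniformly to $K_0$. Its diagonal is even and uniformly bounded.
- The span of the Hermite functions of degrees $N-1$ and $N$ has a basis $e_N^\pm$ that tends locally uniformly to $e^{\pm i\pi y}$. These functions are uniformly bounded on $|y|\le N/\pi$, and $\|e_N^\pm\|_2^2=O(N)$.

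It follows that $e_N^\pm/(y-a_k)\to e^{\pm i\pi y}/(y-a_k)$ in $L^2$. Also $K_N^0(x,\cdot)\to K_0(x,\cdot)$ in $L^2$, because the squared norms $K_N^0(x,x)$ converge.

The component of $w/(y-a_k)$ orthogonal to $w\mathcal P_N$ has the form $ws/(y-a_k)$, where $s\neq0$ is a polynomial of degree at most $N$. Its integral against $(y-a_k)w\mathcal P_{N-1}$ vanishes, so $ws\perp w\mathcal P_{N-1}$. This component is thus proportional to

$$\frac{c_+e_N^++c_-e_N^-}{y-a_k},\qquad|c_+|^2+|c_-|^2=1.$$

Every limit point of these functions is orthogonal to all $K_0(x,\cdot)$. Now $e^{i\pi y}/(y-a_k)$ contains only frequencies above $\pi$, while the Fourier transform of $e^{-i\pi y}/(y-a_k)$ does not vanish on $(-\pi,\pi)$. Hence $c_-\to0$.

The functions $e^{i\pi y}/(y-a_k)$ are linearly independent. Consequently $K_N-K_N^0$ converges, locally uniformly and in trace norm, to the projection on their span. This projection has the kernel

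$$\frac{e^{i\pi(x-y)}}{2\pi i(x-y)}\left[\frac{\bar p(x)p(y)}{p(x)\bar p(y)}-1\right].$$

We add $K_0$ and multiply by $p(x)/p(y)$, which changes no determinant. The result is $K_{p,\bar p}$.

It remains to calculate $\mathcal N(Q)$. Let $Z_N$ be the integral of (7). It equals the mass of (9) up to a factor independent of $Q$. The convergence just proved gives

$$\frac{\partial\log Z_N}{\partial a_k}=\int\frac{K_N(y,y)}{y-a_k}\,dy\;\longrightarrow\;-i\pi+\sum_l\frac1{\bar a_l-a_k},$$

with bounds that are locally uniform in the $a_k$. The first term comes from $K_N^0$, whose evenness allows us to replace $1/(y-a_k)$ by $a_k/(y^2-a_k^2)$. The sum comes from the Lorentzians in Eq. (6). Integrating along paths of distinct $a_k$, we find $\mathcal N(Q)=\text{const}\cdot Z(p,\bar p)$.

The admissible $Q$ with distinct $a_k$ are dense. By the continuity of $\mathcal N(Q)$ and $\mu_Q$, both this formula and the limit of $\int F_N\,d\mu_Q$ extend to all admissible $Q$. To fix the constant, take $B=0$, $C=t^2$ and $t\to\infty$. Laplace's method at $M=1/t$ gives $\mathcal N\sim t^{-m^2}e^{-2\pi mt}$, which is the value of (4). Hence

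$$\mathcal N(Q)=Z(p,\bar p)\qquad(\beta=2). \tag{12}$$

We have proved the following.

**Result 1.** *Let $\beta=1$ or $2$, and let $Q$ be admissible with $\det Q=p\bar p$. Draw $(h,\Gamma)$ from $\mu_Q$, independently of $H_N$. Then the total variation distance between the joint law of all $N+m$ eigenvalues of $\mathbf H$ and the Coulomb gas (7) tends to zero as $N\to\infty$. For $\beta=2$, the levels converge in law to the determinantal process with kernel (6).*

## IV. Level Correlations for Fixed Resonances

From now on $\beta=2$. The exponent in Eq. (10) is linear in $B$ and $C$. Result 1 therefore gives a Laplace transform of the quantity we want, and we proceed to invert it.

Put $L=RhR$, so that $dh=(\det M)^{-m}dL$, and define

$$\mathcal G(M,L)=(\det M)^{-m}e^{-\pi\operatorname{tr}(M^{-1}+LM^{-1}L)}.$$

By fact (i), every subsequence of the $F_N$ has a further subsequence that converges locally uniformly. Let $F$ be such a limit. Result 1 and Eq. (12) give

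$$\int_{M>0}e^{\pi\operatorname{tr}(LB-MC)}\,\mathcal G\,F\,dM\,dL=Z(p,q)\det(1+fK_{p,q}) \tag{13}$$

for admissible $(B,C)$, with $q=\bar p$. The Fredholm determinant is taken on the support of $f$.

Consider the tube of complex pairs $(B,C)$ for which $(\operatorname{Re}B,\operatorname{Re}C)$ is admissible. There $\operatorname{Re}Q(y)>0$ for real $y$, so $\det Q$ has no real zeros. Since the tube is connected, $m$ zeros lie in each half plane. This defines the factorization $\det Q=pq$, with $p$ and $q$ holomorphic in $(B,C)$. Both sides of Eq. (13) are holomorphic, so the equation holds throughout the tube.

We use it on the contour

$$\mathcal C:\quad B=2iJ,\qquad C=1+2iJ',\qquad J,J'\ \text{Hermitian}.$$

There the left side is the Fourier transform of $\mathcal GFe^{-\pi\operatorname{tr}M}$, which determines $F$. Hence the whole sequence $F_N$ converges. By fact (ii), the levels converge in law for every fixed $(h,\Gamma)$.

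To invert the transform we need estimates on $\mathcal C$. Put $r=\max(1,\|J\|,\|J'\|^{1/2})$. For real $y$ we have $\operatorname{Re}Q(y)=1+y^2$, and so $\|Q(y)^{-1}\|\le(1+y^2)^{-1}$. A zero $z$ of $\det Q$ satisfies both $|z|^2\le\|B\||z|+\|C\|$ and $\|Q(z)-Q(\operatorname{Re}z)\|\ge1$. Therefore

$$|z|\le c'r,\qquad|\operatorname{Im}z|\ge c/r. \tag{14}$$

The principal value of $\int\log|(y-z)/(y-i)|\,dy$ is $\pi(|\operatorname{Im}z|-1)$. Summing over the $2m$ zeros, we obtain

$$\pi\sum_z|\operatorname{Im}z|-2\pi m=\frac12\int\log\det\Bigl[1+\frac{4(J'-yJ)^2}{(1+y^2)^2}\Bigr]dy .$$

The integrand is nonnegative. For $1<y<r$, one of the two norms $\|J'\pm yJ\|$ is at least $\max(\|J'\|,y\|J\|)\ge y^2$. The right side is therefore at least $\frac12(r-1)\log2$. Together with Eq. (14), this gives

$$|Z(p,q)|\le c'e^{-cr}\qquad\text{on }\mathcal C. \tag{15}$$

By Eq. (14), the kernel (5) is bounded on compact sets by a power of $r$. Its rank is at most $2m$. The inequality $|\det(1+\mathcal K)|\le\prod_j(1+s_j(\mathcal K))$, with $s_j$ the singular values, then shows that $\det(1+tfK_{p,q})$ is also bounded by a power of $r$. This holds uniformly for bounded complex $t$ and for any bounded $f$ of compact support.

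The right side of Eq. (13) is thus integrable on $\mathcal C$. Fourier inversion yields $F=\langle\det(1+fK_{p,q})\rangle$, where

$$\langle\Phi\rangle=\frac{e^{\pi\operatorname{tr}(\Gamma+h\Gamma^{-1}h)}}{(\det\Gamma)^m}\int dJ\,dJ'\;e^{\pi\operatorname{tr}(MC-LB)}\,Z(p,q)\,\Phi, \tag{16}$$

with $M=\Gamma^{-1}$ and $L=\Gamma^{-1/2}h\Gamma^{-1/2}$. The choice $f=0$ shows that $\langle1\rangle=1$.

We may replace $f$ by $tf$ with $0\le t\le1$. Both sides of the identity for $F$ extend to entire functions of $t$, by fact (ii) and by the bound above. Comparing coefficients and polarizing in $f$ identifies the correlation functions of the limit as $\langle\det[K_{p,q}(x_i,x_j)]\rangle$. Summing the series again extends the identity to all bounded $f$ of compact support.

We now show that (16) is a Gaussian integral. For this we factorize $Q$ itself, by the usual construction for matrix polynomials [12]. In the tube, put $I_k=\oint y^kQ(y)^{-1}dy$, with the contour surrounding the zeros in the upper half plane. Then $I_0=\int_{\mathbb R}Q^{-1}dy$, and

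$$\operatorname{Re}I_0=\int Q^{-1}(\operatorname{Re}Q)(Q^{-1})^\dagger dy>0 .$$

In particular, $I_0$ is invertible. The companion matrix $\mathcal M$ has characteristic polynomial $\det Q$ and satisfies

$$(y-\mathcal M)^{-1}\binom01=\binom{Q^{-1}}{yQ^{-1}},\qquad \mathcal M=\begin{pmatrix}0&1\\-C&B\end{pmatrix}.$$

Hence the columns of $\binom{I_0}{I_1}$ span the invariant subspace of $\mathcal M$ belonging to the upper zeros. It follows that $Y=I_1I_0^{-1}$ has characteristic polynomial $q$ and solves $Y^2-BY+C=0$. With $X=B-Y$ we obtain

$$Q(y)=(y-X)(y-Y),\qquad p(y)=\det(y-X),\qquad q(y)=\det(y-Y). \tag{17}$$

On $\mathcal C$ we have $\operatorname{Re}I_0\ge cr^{-4}$, and

$$I_1=i\pi+\int y\bigl[Q^{-1}-(1+y^2)^{-1}\bigr]dy=O(r^2).$$

So $X$ and $Y$ are bounded there by a power of $r$.

The matrices $X,Y$ are holomorphic coordinates on the tube, with $B=X+Y$ and $C=XY$. At fixed $B$ we have $\delta C=\delta X\,Y-X\,\delta X$. The Jacobian $\partial(B,C)/\partial(X,Y)$ is therefore, up to sign,

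$$D=\prod_{k,l}(b_l-a_k).$$

This is precisely the denominator of $Z$. Define the displacements

$$\xi=RXR^{-1}-(h-i\Gamma),\qquad\eta=R^{-1}YR-(h+i\Gamma),\qquad R=\Gamma^{-1/2}.$$

Multiplying out gives

$$\operatorname{tr}\xi\Gamma^{-1}\eta=\operatorname{tr}\bigl[MC-LB-i(X-Y)+\Gamma+h\Gamma^{-1}h\bigr].$$

Thus the measure in Eq. (16) is a constant times $e^{\pi\operatorname{tr}\xi\Gamma^{-1}\eta}\,d\xi\,d\eta$.

We may integrate by parts in this measure. Let $\zeta$ be an element of $X$ or $Y$, and let $\Psi$ be a polynomial in $X,Y$ times $e^{\pi\operatorname{tr}\xi\Gamma^{-1}\eta}$. The transformation rule for a divergence reads

$$\frac1D\frac{\partial\Psi}{\partial\zeta}=\operatorname{div}_{B,C}\Bigl[\frac\Psi D\,\frac{\partial(B,C)}{\partial\zeta}\Bigr].$$

On $\mathcal C$ this is an ordinary divergence in $J$ and $J'$. By Eq. (15), the vector field and its divergence are both integrable, so the integral vanishes. For every polynomial $\Phi$ we obtain

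$$\Bigl\langle\frac{\partial\Phi}{\partial\xi_{ij}}\Bigr\rangle=-\pi\bigl\langle(\Gamma^{-1}\eta)_{ji}\Phi\bigr\rangle,\qquad\Bigl\langle\frac{\partial\Phi}{\partial\eta_{ij}}\Bigr\rangle=-\pi\bigl\langle(\xi\Gamma^{-1})_{ji}\Phi\bigr\rangle.$$

Together with $\langle1\rangle=1$, these recursions are Wick's rule. This completes the proof of our main result.

**Result 2.** *Let $\beta=2$, let $h$ be any Hermitian $m\times m$ matrix, and let $\Gamma>0$. As $N\to\infty$, the eigenvalues of $\mathbf H$ converge in law to a point process with the correlation functions*

$$\rho_n(x_1,\dots,x_n)=\Bigl\langle\det\bigl[K_{p,q}(x_i,x_j)\bigr]_{i,j=1}^n\Bigr\rangle. \tag{18}$$

*A bounded interval $I$ is free of levels with probability $\langle\det(1-K_{p,q})_{L^2(I)}\rangle$. The brackets denote the absolutely convergent integral (16). The zeros of $p$ and $q$ are the eigenvalues of $h-i\Gamma+\xi$ and $h+i\Gamma+\eta$, respectively. The moments of $\xi$ and $\eta$ obey Wick's rule, with zero means and*

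$$\langle\xi_{ij}\xi_{kl}\rangle=\langle\eta_{ij}\eta_{kl}\rangle=0,\qquad\langle\xi_{ij}\eta_{kl}\rangle=-\frac1\pi\,\delta_{il}\Gamma_{kj}. \tag{19}$$

For a physical charge, $\eta$ would be the adjoint of $\xi$. In this sense the variance (19) is negative.

## V. Identical Scatterers

For the model of Ref. [1], the contour $\mathcal C$ can be eliminated. We first pass from moments to exponentials. Define

$$\chi_S(X)=\int_{U(m)}e^{-i\operatorname{tr}SUXU^\dagger}dU .$$

This function is entire in $X$ and invariant under unitary conjugation. It is therefore invariant under all similarity transformations, and by continuity $X$ may be replaced by $\operatorname{diag}(a_k)$.

By Eq. (14), $|\chi_S(X)|\le e^{c'\epsilon r}$ on $\mathcal C$ whenever the complex matrix $S$ lies within distance $\epsilon$ of the cone $S\ge0$. The same holds for $\chi_{-T}(Y)$ near $T\ge0$. By Eq. (15), the average of their product is holomorphic in a connected neighbourhood of $\{S,T\ge0\}$. Its Taylor series at $S=T=0$ is given by Eq. (19). Hence, in that neighbourhood,

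$$\langle\chi_S(X)\chi_{-T}(Y)\rangle=\iint\mathcal W(U^\dagger SU,\,U'^\dagger TU')\,dU\,dU', \tag{20}$$

$$\mathcal W(S,T)=\exp\Bigl[-i\operatorname{tr}S(h-i\Gamma)+i\operatorname{tr}T(h+i\Gamma)-\frac1\pi\operatorname{tr}ST\Gamma\Bigr].$$

By Eq. (5), the determinant in Eq. (18) is a finite linear combination of terms

$$\Phi=\frac{P(X)\,P'(Y)}{\prod_{j=1}^k p(y_j)\,\prod_{j=1}^l q(y'_j)}. \tag{21}$$

Here the real points $y_j,y_j'$ are taken from $x_1,\dots,x_n$, and $P,P'$ are polynomials invariant under conjugation. With such a term we associate the operation

$$\mathcal D_\Phi\mathcal W=\int\prod_{j=1}^k\frac{e^{iy_j|s_j|^2}ds_j}{(i\pi)^m}\prod_{j=1}^l\frac{e^{-iy'_j|t_j|^2}dt_j}{(-i\pi)^m}\;\bigl[P(i\partial_S)P'(-i\partial_T)\mathcal W\bigr]\Bigl(\sum_js_js_j^\dagger,\sum_jt_jt_j^\dagger\Bigr). \tag{22}$$

The vectors $s_j,t_j$ range over $\mathbb C^m$, and $(\partial_S)_{\mu\nu}=\partial/\partial S_{\nu\mu}$. For $\operatorname{Im}X<0<\operatorname{Im}Y$, Gaussian integration gives

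$$\mathcal D_\Phi\,e^{-i\operatorname{tr}SX+i\operatorname{tr}TY}=\Phi. \tag{23}$$

Now let $\Gamma=\gamma\cdot1$, and apply $\mathcal D_\Phi$ to Eq. (20). On the left, the derivatives of $\chi_S\chi_{-T}$ are bounded on the cones by a power of $r$ times $e^{-c\operatorname{tr}(S+T)/r}$. By Eq. (15) we may interchange the integrations, and Eq. (23) gives $\langle\Phi\rangle$. On the right, $\operatorname{tr}ST\ge0$, so the derivatives of $\mathcal W$ are bounded by a polynomial times $e^{-\gamma\operatorname{tr}(S+T)}$. Since $\mathcal D_\Phi$ is invariant under unitary conjugation of $S$ and of $T$, the group integrals drop out. We conclude that

$$\langle\Phi\rangle=\mathcal D_\Phi\mathcal W .$$

Next let $h=h_0+H_{\rm res}$, where $H_{\rm res}$ is an independent GUE matrix whose elements have variance $\sigma^2$. The bounds on $\mathcal W$ and its derivatives are polynomial in $h$, so we may average under $\mathcal D_\Phi$. This replaces $\mathcal W$ by

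$$\mathcal W_\sigma=\exp\Bigl[-i\operatorname{tr}(S-T)h_0-\gamma\operatorname{tr}(S+T)-\frac{\sigma^2}2\operatorname{tr}(S^2+T^2)+\Bigl(\sigma^2-\frac\gamma\pi\Bigr)\operatorname{tr}ST\Bigr]. \tag{24}$$

If $\sigma^2\ge\gamma/2\pi$, there exist jointly Gaussian GUE matrices $H_1,H_2$ of variance $\sigma^2$ with

$$\mathbb E\,(H_1)_{ij}(H_2)_{kl}=(\sigma^2-\gamma/\pi)\,\delta_{il}\delta_{jk}.$$

Then $\mathcal W_\sigma$ is the expectation of the exponential in Eq. (23), with

$$X=h_0-i\gamma+H_1,\qquad Y=h_0+i\gamma+H_2. \tag{25}$$

In this range the complex measure is therefore replaced by a probability measure.

At $\sigma^2=\gamma/\pi$, the two matrices are independent. Let $h_0=E_1\cdot1$. We use the following identity [9,13]. If $\Delta$ is the characteristic polynomial of a GUE matrix of any dimension, then for nonreal $z'_j$ and $z_i\ne z_j'$, and for determinants of any order,

$$\mathbb E\det\Bigl[\frac{\Delta(z_i)}{(z_i-z'_j)\Delta(z'_j)}\Bigr]=\det\Bigl[\mathbb E\,\frac{\Delta(z_i)}{(z_i-z'_j)\Delta(z'_j)}\Bigr].$$

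The kernel (3) is the sum of a term depending on $Y$ and a term depending on $X$. We expand $\det[K_{p,q}(x_i,y_j)]$ in products of complementary minors of these two terms. By independence and the identity, each minor may be replaced by the minor of the averaged term. We then resum and let $y_j\to x_j$. This proves the last part of the following statement.

**Result 3.** *Let $\beta=2$, $\Gamma=\gamma\cdot1$ and $h=h_0+H_{\rm res}$, with $h_0$ Hermitian and $\sigma\ge0$. The limiting correlation functions are given as follows.*

*(a) For every $\sigma$, including $\sigma=0$, one obtains $\rho_n$ from $\det[K_{p,q}(x_i,x_j)]$ by replacing each term (21) with the convergent integral $\mathcal D_\Phi\mathcal W_\sigma$.*

*(b) For $\sigma^2\ge\gamma/2\pi$, $\rho_n$ is the ordinary expectation of that determinant over the two correlated $m\times m$ matrices (25).*

*(c) For $\sigma^2=\gamma/\pi$ and $h_0=E_1\cdot1$, the process is determinantal with kernel*

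$$\frac{1}{\pi(x-y)}\operatorname{Im}\left[e^{i\pi(x-y)}\;\mathbb E\,\frac{\det(x-E_1-i\gamma-H_{\rm res})}{\det(y-E_1-i\gamma-H_{\rm res})}\right].$$

Case (c) is the coupling for which Ref. [6] found determinantal structure at finite $N$. Here the mutual coupling cancels the negative variance exactly.

For $n=1$, each term (21) involves only $X$ or only $Y$. Part (a) then gives

$$\rho_1(x)=1-\frac1\pi\,\mathbb E\operatorname{Im}\operatorname{tr}(x-h+i\gamma)^{-1}.$$

For $h=E_1\cdot 1$, this is the Lorentzian of Refs. [1,2].

We finally work out one fixed resonance, with pole $z=h-i\gamma$. Equation (5) becomes

$$K_{p,q}(x,y)=K_0(x,y)+e^{i\pi(x-y)}u_+(y)+e^{-i\pi(x-y)}u_-(y),$$

$$u_-(y)=\frac{i}{2\pi(y-X)},\qquad u_+(y)=\frac{-i}{2\pi(y-Y)}.$$

Each added term has rank one. The determinant (18) is therefore affine in the values of $u_-$ and, separately, in those of $u_+$. All correlation functions follow from $\langle u_-(x)\rangle=\overline{\langle u_+(x)\rangle}=i/[2\pi(x-z)]$ and from

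$$\langle u_-(x)u_+(y)\rangle=\frac1{4\pi^2}\int_0^\infty\!\!\int_0^\infty e^{\Omega}\,dS\,dT=\frac1{4\pi^2}\int_0^\infty\frac{e^{-t}\,dt}{(x-z)(y-\bar z)+\gamma t/\pi}, \tag{26}$$

where $\Omega=iS(x-z)-iT(y-\bar z)-\gamma ST/\pi$. The last integral is an incomplete gamma function of $\pi(x-z)(y-\bar z)/\gamma$, up to an elementary factor. The same argument appears in the two-level function obtained by supersymmetry in Eq. (10) of Ref. [2].

The negative variance is visible in the level repulsion. Put $u=u_++u_-$. Using $u_\pm'=\mp2\pi i\,u_\pm^2$, a Taylor expansion of the $2\times2$ determinant gives

$$\rho_2\bigl(x-\tfrac\delta2,x+\tfrac\delta2\bigr)=\frac{\pi^2\delta^2}{3}\bigl\langle1+4u+6u^2+12\,u\,u_+u_-\bigr\rangle+O(\delta^4).$$

At $y=x$ we have $(\partial_S+\partial_T)\Omega=-2\gamma[1+(S+T)/2\pi]$. Differentiating Eq. (26) and integrating by parts then yields $\langle u_+u_-(1+u)\rangle=\langle u_+\rangle\langle u_-\rangle$. Also $\langle u_\pm^2\rangle=\langle u_\pm\rangle^2$. With the Lorentzian $\ell=\gamma/(\pi|x-z|^2)$, we find

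$$\rho_2\bigl(x-\tfrac\delta2,x+\tfrac\delta2\bigr)=\frac{\pi^2\delta^2}{3}\,(1+4\ell+6\ell^2)+O(\delta^4). \tag{27}$$

A fixed charge with the same mean density has $X=z$ and $Y=\bar z$. For it, the last bracket contains the additional term $3\ell^2/\pi\gamma$. A fixed resonance is therefore not a fixed charge. It also differs from the GUE with rescaled level spacing, for which the bracket is $(1+\ell)^4$.

## VI. Conclusions

The agreement between the Lorentzian of a resonance and the screening cloud of a charge extends to the full distribution of the levels, provided that one of the two is allowed to fluctuate. Resonances distributed according to Eq. (10) act as fixed charges. For unitary symmetry, fixed resonances act as charges with the Gaussian fluctuations (19). This determines the limiting level statistics of the unitary single-slice model at the band centre to all orders. No restriction to energy differences below the resonance width is needed.

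For identical scatterers, the mutual coupling competes with the negative variance. In the notation of Ref. [1], the average over the charges becomes a probability average for $\lambda_1^2/m\ge\Gamma d/2\pi$. At twice that value, the levels are determinantal.

For orthogonal symmetry, we have proved the equivalence with the Coulomb gas but have not carried out the inversion. That would require the Pfaffian kernel for the weight $(pq)^{-1/2}$. We have also not treated samples of several slices, where the coupling between slices destroys the invariance used in Eq. (8).

## References

[1] B. Elattari, V. Kagalovsky and H. A. Weidenmüller, *The Effect of Resonances on Diffusive Scattering*, arXiv:cond-mat/9803115.

[2] B. Elattari, V. Kagalovsky and H. A. Weidenmüller, *Chaotic Scattering with Resonance Enhancement*, arXiv:cond-mat/9608097.

[3] H. Kohler, H.-J. Sommers and S. Åberg, arXiv:0912.3174; H. Kohler, T. Guhr and S. Åberg, arXiv:1001.1420.

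[4] F. M. Marchetti, I. E. Smolyarenko and B. D. Simons, Phys. Rev. E **68** (2003) 036217.

[5] Y. V. Fyodorov and B. A. Khoruzhenko, Phys. Rev. Lett. **83** (1999) 65.

[6] K. E. Bassler, P. J. Forrester and N. E. Frankel, *Edge effects in some perturbations of the GUE*, arXiv:1005.3096.

[7] A. I. Bufetov and R. V. Romanov, *Division subspaces and integrable kernels*, arXiv:1707.03463.

[8] Y. V. Fyodorov, Nucl. Phys. B **621** (2002) 643.

[9] Y. V. Fyodorov and E. Strahov, J. Phys. A **36** (2003) 3203; E. Strahov and Y. V. Fyodorov, Commun. Math. Phys. **241** (2003) 343.

[10] P. Bourgade, A. Nikeghbali and A. Rouault, Int. Math. Res. Not. **2009**, 4357.

[11] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS (1975), Sec. 8.22; M. L. Mehta, *Random Matrices*, 3rd ed., Elsevier (2004).

[12] I. Gohberg, P. Lancaster and L. Rodman, *Matrix Polynomials*, Academic Press (1982).

[13] A. Borodin, G. Olshanski and E. Strahov, *Giambelli compatible point processes*, Adv. Appl. Math. **37** (2006) 209.
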